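# The Price of Not Knowing the Best Block-diagonal Approximation in Distributed Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dual methods for empirical risk minimization (ERM) replace the Hessian by a block-diagonal matrix with one block per machine. If the $K$ machines are given such a matrix with condition number $\kappa$, then $O(\sqrt\kappa\log(1/\epsilon))$ communication rounds suffice. We ask how many rounds are needed when the matrix exists but is not given. In high dimension the answer is $\Theta(\sqrt{\kappa\min\{K,\kappa\}}\log(1/\epsilon))$ under strong convexity and $\Theta(\sqrt{\kappa K}\log(1/\epsilon))$ under quadratic growth. The upper bounds hold for general convex losses and use only the diagonal blocks of the Hessian. The lower bounds hold for all randomized protocols that send $o(n^2)$ bits, where $n$ is the number of features. For interpolation problems we determine the exact minimax error after each number of rounds. The block-diagonal approximation method of Lee and Chang attains it when run with Chebyshev step sizes.

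## 1 Introduction

When a training set is spread over many machines, the number of synchronizations often determines the training time. Dual methods reduce this number by giving each machine a substantial sub-problem to solve between synchronizations.

We consider $\ell_2$-regularized ERM on $K\ge2$ machines,
$$\min_{w\in\mathbb R^n}\ \tfrac12\|w\|^2+\sum_{k=1}^K\xi_k(X_k^Tw),$$
where machine $k$ stores the data matrix $X_k$ and the loss $\xi_k$. With $X=[X_1,\dots,X_K]$ and $h_k(\alpha_k)=\xi_k^*(-\alpha_k)$, the dual problem is
$$\min_\alpha\ f(\alpha):=\tfrac12\|X\alpha\|^2+h(\alpha),\qquad h(\alpha):=\sum_kh_k(\alpha_k).\tag{1}$$

In the framework of Lee and Chang [1], any block-diagonal matrix $B$ may stand in for $H=X^TX$. Their refined analysis [1, Section 4.4] expresses the rate through a condition number measured in the seminorm of the approximating matrix. Their preferred matrix is the block-diagonal part $\tilde H$ of $H$, which can be formed without communication. We call the resulting method BDA.

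The best $B$ can be much better than $\tilde H$, but each of its blocks depends on the data of all machines. This raises a question. *Can a communication-efficient method, of any form, converge as fast as one that is handed the best block-diagonal approximation?* We show that it cannot, and that in the worst case nothing improves on $\tilde H$.

**Contributions.** Let $\kappa$ bound the condition number of the best block-diagonal approximation.

1. Under strong convexity, the round complexity is $\Theta(\sqrt{\kappa\min\{K,\kappa\}}\log(1/\epsilon))$. For $K\ge\kappa$, not knowing $B$ therefore cancels the whole benefit of acceleration, but further machines cost nothing more.
2. Under quadratic growth, the condition used in [1], it is $\Theta(\sqrt{\kappa K}\log(1/\epsilon))$. The two conditions give the same rate when $B$ is known. Here they differ by a factor of order $\sqrt K$ already at $\kappa=2$.
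3. For interpolation problems, the minimax error is exactly that of Chebyshev iteration with condition number
$$\Phi=\kappa\,\frac{1+(K-1)\kappa}{\kappa+K-1}\quad\text{(strong convexity)},\qquad \Phi=1+(K-1)\kappa\quad\text{(quadratic growth, }K\ge3).$$

**Notations.** For $A\succeq0$, let $\langle x,y\rangle_A=x^TAy$ and $\|x\|_A^2=x^TAx$. Blocks always refer to the partition among machines, and $\tilde A$ is the block-diagonal part of $A$. The Cauchy–Schwarz inequality gives the standard pinching inequality
$$A\preceq K\tilde A\qquad(A\succeq0).\tag{2}$$
We write $T_j$ for the Chebyshev polynomial of degree $j$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats.

**Assumptions.** The following holds throughout.

**Assumption 1.** Each $h_k$ is proper, closed and convex, and $h_k(\cdot)+\frac12\|X_k\cdot-c\|^2$ attains its minimum for every $c\in\mathbb R^n$. The solution set $\mathcal A$ of (1) is nonempty, and $f(0)-f^*\le\frac12$.

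For real-valued losses, attainment follows from Fenchel duality. The last inequality fixes the scale.

**Definition 1.** Let $\kappa>1$. A problem is in $\mathrm{SC}(K,\kappa)$ if some block-diagonal $B\succeq0$ satisfies $H\preceq\kappa B$ and makes $f-\frac12\|\cdot\|_B^2$ convex. It is in $\mathrm{QG}(K,\kappa)$ if some block-diagonal $B\succeq0$ satisfies $H\preceq\kappa B$ and
$$f(\alpha)-f^*\ge\tfrac12\inf_{\alpha^*\in\mathcal A}\|\alpha-\alpha^*\|_B^2\quad\text{for all }\alpha.$$

We have $\mathrm{SC}\subseteq\mathrm{QG}$. The parameter $\kappa$ corresponds to $L_B/\mu_B$ in [1, Assumption 6], with $B$ now arbitrary. To treat both classes together, put
$$\omega:=\min\{K,\kappa\}\ \text{ for SC},\qquad \omega:=K\ \text{ for QG}.$$

**Definition 2.** In each round of an *$(R,b)$-protocol*, all machines simultaneously broadcast $b$ bits each. After $R$ rounds, machine $k$ outputs $\hat\alpha_k$. Messages and outputs are arbitrary measurable functions of the machine's own data, the earlier rounds and shared randomness. The protocol may depend on $n,K,\kappa$. Its *error* on a problem is $\mathbb Ef(\hat\alpha)-f^*$.

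**Organization.** Sections 2 and 3 describe the algorithm and its communication. Section 4 states the upper and lower bounds. Sections 5–7 cover related works, applications and limitations, and Section 8 concludes. Proofs are in the appendix.

## 2 An Accelerated Block-diagonal Approximation Method

For a center $y$ and a vector $w\in\mathbb R^n$, consider the sub-problem
$$\alpha(w)\in\arg\min_\alpha\ \ell_w(\alpha),\qquad \ell_w(\alpha):=\langle w,X\alpha\rangle+h(\alpha)+\tfrac12\|\alpha-y\|_{\tilde H}^2.\tag{3}$$
BDA takes $y=\alpha^t$ and $w=X\alpha^t$, and moves along $\Delta\alpha=\alpha(w)-\alpha^t$. This is the choice $a_1=1$, $a_2=0$ in [1].

We keep this sub-problem and let $w$ vary. Define
$$\phi(w):=\tfrac12\|w\|^2-\min_\alpha\ell_w(\alpha).$$
We will see that $\nabla\phi(w)=w-X\alpha(w)$ and that this gradient is $(1+\omega)$-Lipschitz. Minimizing $\phi$ gives a proximal step for $f$ in the seminorm of $\tilde H$. Algorithm 1 accelerates both these proximal steps and the minimization of $\phi$.

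The inner loop uses two published methods. Both have fixed coefficients and evaluate one gradient per step. Let $\phi$ be convex with $L$-Lipschitz gradient and minimizer $\bar w$. After $N$ steps from $w^0$:

- the fast gradient method satisfies $\phi(w^N)-\phi(\bar w)\le2L\|w^0-\bar w\|^2/(N+1)^2$ [2, Theorem 4.4];
- OGM-G satisfies $\|\nabla\phi(w^N)\|^2\le4L(\phi(w^0)-\phi(\bar w))/(N+1)^2$ [3, Theorem 6.1].

> **Algorithm 1 (one epoch).** Input: $\alpha^0$, with $X\alpha^0$ known to all machines.
>
> Set $z^0=\alpha^0$, $L=1+\omega$, $N_{\rm in}=\lceil3\sqrt L\rceil$ and $N_{\rm out}=\lceil4\sqrt{1+\kappa}\rceil$.
>
> For $t=0,\dots,N_{\rm out}-1$:
> 1. Set $\theta_t=2/(t+3)$ and $y=(1-\theta_t)\alpha^t+\theta_tz^t$.
> 2. From $X\alpha^t$, run $N_{\rm in}$ fast gradient steps on $\phi$, then $N_{\rm in}$ steps of OGM-G. Call the result $w$.
> 3. Set $\alpha^{t+1}=\alpha(w)$ and $z^{t+1}=z^t+(\alpha^{t+1}-y)/\theta_t$. Communicate $X\alpha^{t+1}$.
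>
> Output $\alpha^{N_{\rm out}}$.

The first epoch starts at $0$, and each later epoch starts at the previous output.

## 3 Distributed Implementation

Problem (3) separates across machines: machine $k$ minimizes $h_k(\alpha_k)+\frac12\|X_k\alpha_k-(X_ky_k-w)\|^2$. A gradient of $\phi$ thus costs one local solve and one sum of $K$ vectors in $\mathbb R^n$. An epoch takes $(2N_{\rm in}+1)N_{\rm out}=O(\sqrt{\kappa\omega})$ rounds. The matrix $B$ is never used.

Our lower bounds count bits, so we also need to round these vectors.

**Lemma 1.** *Fix $K$, $\kappa$, the number of epochs and $\eta>0$. On either class, Algorithm 1 can be run with $O(n)$-bit messages while changing its final objective value by at most $\eta$. The implied constant does not depend on $n$ or on the data. The same holds for BDA with a prescribed finite sequence of step sizes on the interpolation problems of Section 4.2.*

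## 4 Analysis

We first give upper bounds for general losses. We then state the exact rate for interpolation problems, describe the lower bound behind it, and deduce the round complexity.

### 4.1 Convergence for General Losses

The existence of $B$ has two consequences that do not mention $B$.

**Lemma 2.** *In either class:*

1. *$f(\alpha)-f^*\ge\frac1{2\kappa}\inf_{\alpha^*\in\mathcal A}\|\alpha-\alpha^*\|_{\tilde H}^2$ for all $\alpha$;*
2. *$h+\frac12\|\cdot\|_{\tilde H}^2-\frac1{2\omega}\|X\cdot\|^2$ is convex.*

The second part removes the dependence on $K$ under strong convexity. The inequality $H\preceq\kappa\tilde H$ may fail, but the curvature of $h$ then makes up the difference.

**Theorem 1.** *In either class:*

1. *each iteration of BDA with exact line search multiplies $f-f^*$ by at most $1-1/(16\kappa\omega)$;*
2. *each epoch of Algorithm 1 multiplies $f-f^*$ by at most $1/4$.*

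### 4.2 The Exact Rate for Interpolation

An *interpolation problem* asks for the minimum-norm solution $w^*$ of a consistent linear system. Here $\xi_k$ is the indicator of the label vector $X_k^Tw^*$. Thus $w^*\in\operatorname{range}X$, $\|w^*\|\le1$, and
$$f(\alpha)-f^*=\tfrac12\|X\alpha-w^*\|^2.$$
Let $P_k$ be the orthogonal projection onto $S_k=\operatorname{range}X_k$, and let $P=\sum_kP_k$. Define
$$\lambda_-:=\frac K{1+(K-1)\kappa},\qquad \lambda_+:=\begin{cases}K\kappa/(\kappa+K-1)&\text{for SC},\\ K&\text{for QG},\end{cases}$$
$$\Phi:=\frac{\lambda_+}{\lambda_-},\qquad \rho_R:=1\Big/T_{R+1}\Big(\frac{\Phi+1}{\Phi-1}\Big).$$

**Lemma 3.** *For an interpolation problem in either class, the nonzero eigenvalues of $P$ lie in $[\lambda_-,\lambda_+]$.*

**Theorem 2.** *Fix $\kappa>1$, $R\ge0$, and either the class SC with $K\ge2$ or the class QG with $K\ge3$. Let $b=b(n)$ satisfy $b/n\to\infty$ and $b/n^2\to0$. As $n\to\infty$, the minimax error of $(R,b)$-protocols over the interpolation problems in the class tends to $\frac12\rho_R^2$. This value is attained by $R+1$ steps of BDA whose step sizes are the reciprocals of the Chebyshev nodes of $[\lambda_-,\lambda_+]$.*

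For SC with two machines, $\Phi=\kappa$. For $K\ge3$ we have $\Phi>\kappa$, and $\Phi\to\kappa^2$ as $K\to\infty$. For QG, $\Phi\to K$ as $\kappa\downarrow1$, although the unknown approximation then becomes perfect.

### 4.3 The Lower Bound

Call $(S_1,\dots,S_K)$ *admissible* if the interpolation problems in which $X_k$ is a basis of $S_k$ belong to the class under consideration. The choice of bases is irrelevant, because $X_k\mapsto X_kG_k$ is matched by $B_k\mapsto G_k^TB_kG_k$. Admissibility is preserved by isometric embeddings. It is also preserved by orthogonal direct sums, by taking the direct sum of the matrices $B$.

The last property is the source of hardness. Each summand of our instance is well conditioned, but different summands need different scalings, and no machine can tell them apart.

Given subspaces $S_k^\circ\subseteq\mathbb R^d$ with projections $P_k^\circ$, and a unit vector $w^\circ$, define
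$$W_0=\{0\},\qquad W_{t+1}=W_t+\sum_kP_k^\circ(W_t+\mathbb Rw^\circ).\tag{4}$$
These are the vectors reachable by $t$ stages of local solves and linear combinations.

**Lemma 4.** *In the setting of Theorem 2, let $1<\kappa'<\kappa$, and let $\rho_R'$ be $\rho_R$ computed with $\kappa'$. For $d=K(R+2)$, there are admissible subspaces $S_1^\circ,\dots,S_K^\circ$ spanning $\mathbb R^d$ and a unit vector $w^\circ$ with $\operatorname{dist}(w^\circ,W_{R+1})\ge\rho_R'$.*

To handle arbitrary messages, we hide this small instance among random data. Fix $\delta\in(0,\frac12)$ and put $m=\lfloor\delta n\rfloor$. Let $Q:\mathbb R^d\to\mathbb R^n$ be a uniformly random linear isometry. Given $Q$, let $D_1,\dots,D_K$ be independent uniform $m$-dimensional subspaces of $(\operatorname{range}Q)^\perp$. Set
$$S_k=QS_k^\circ\oplus D_k,\qquad w^*=Qw^\circ,\tag{5}$$
and let $X_k$ be an orthonormal basis chosen as a measurable function of $S_k$. The input of machine $k$ is then a function of $(S_k,\,QP_k^\circ w^\circ)$.

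The next lemma limits what a message can reveal about a vector hidden in a subspace.

**Lemma 5.** *Let $E$ be a uniform $p$-dimensional subspace of $\mathbb R^N$, where $1\le p<N$, and let $q$ be a uniform unit vector in $E$. Every jointly distributed $M$ with at most $2^s$ values satisfies*
$$\mathsf I(q;M)\le\frac Np\,\mathsf I(q;M\mid E)+\frac sp.$$

**Lemma 6.** *Fix the small instance, $\delta$ and $R$, and let $b=o(n^2)$. On the random problem (5), every $(R,b)$-protocol satisfies*
$$\|X\hat\alpha-w^*\|\ge\operatorname{dist}(w^\circ,W_{R+1})-o(1)$$
*with probability $1-o(1)$, uniformly over protocols.*

### 4.4 Round Complexity

**Theorem 3.** *Let $K\ge2$, $\kappa\ge2$ and $0<\epsilon\le10^{-4}$. For either class, let $R^*$ be the least $R$ such that, for some $b=o(n^2)$ and all large $n$, an $(R,b)$-protocol has error at most $\epsilon/2$ on the whole class. Then, with absolute constants,*
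$$R^*=\Theta\big(\sqrt{\kappa\omega}\,\log(1/\epsilon)\big).$$
*The upper bound needs only $b=O(n)$.*

## 5 Related Works

The block-diagonal sub-problem underlies DisDCA [4], CoCoA+ [5] and BDA [1]. With exact local solves, accelerated CoCoA+ [6] has error $O(\sigma'\|\alpha^0-\alpha^*\|_{\tilde H}^2/t^2)$ whenever $H\preceq\sigma'\tilde H$. Restarting it as in [7] already gives the upper bound $O(\sqrt{\kappa K}\log(1/\epsilon))$, so for QG our contribution is the lower bound.

For SC, that analysis does not remove $K$. For example, give all machines the same data and a squared loss with a sufficiently small weight. The problem is then in $\mathrm{SC}(K,2)$, while the best $\sigma'$ is $K$. Algorithm 1 improves this guarantee by a factor $\sqrt{K/\kappa}$ when $K>\kappa$. Its two-loop design follows the relative-error acceleration of Monteiro and Svaiter [8] and the use of OGM-G for gradient sliding by Kovalev et al. [9]. The additional ingredient is Lemma 2.

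Comparing Jacobi scaling with optimal scaling is a classical topic. For positive definite matrices the loss is at most a factor $K$ [10, 11], and there is no loss for two blocks [12]. For diagonal scaling, Jambulapati et al. [13] proved the bound $\kappa^2$ and showed that its order is tight. Lemma 3 interpolates between these bounds, and the two extreme summands of our SC instance are essentially the example of [13]. Those results concern one particular preconditioner. They leave open whether an algorithm could do better, for example by learning a preconditioner as in [13–15]. Theorem 2 rules this out in our setting.

Arjevani and Shamir [16] proved lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ on communication rounds, with $\kappa$ the Euclidean condition number, for methods obeying a span condition. Bounds on total bits for linear systems appear in [17, 18], and [17] also uses a vector hidden among random subspaces. None of these gives the dependence on $K$ found here.

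Our lower bound borrows several tools. The Chebyshev weights in Lemma 4 are classical [19]. Revealing one layer per round comes from pointer chasing [20], and Step 2 in the proof of Lemma 6 adapts the comparison of internal and external information in [21]. Lemma 5 is derived from the Busemann–Straus–Grinberg inequality [22, 23]. Klartag and Regev [24] earlier used sampling by random subspaces in communication complexity.

## 6 Applications

**Classification.** If the loss has an $L_\xi$-Lipschitz gradient, as the logistic and squared-hinge losses do, then $B=I/L_\xi$ places the problem in SC. The hinge-loss SVM is in QG for some finite $\kappa$ [1, Section 6.1], and in SC when the instances are linearly independent. Theorem 1 applies with the best $B$, which may be far better than these certificates. For instance, if $(1-\gamma)\tilde H\preceq H\preceq(1+\gamma)\tilde H$ with $0<\gamma<1$, then $\kappa=(1+\gamma)/(1-\gamma)$ is valid for every loss.

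**Ridge regression.** The SC lower bound also holds for the squared loss. The hard instances have orthonormal blocks and nonsingular $H$, so Lemma 3 gives $H\succeq\lambda_-I$. Replace the constraints by the losses $C\|X_k^T(w-w^*)\|^2$. The dual becomes $f_C=f+\|\alpha\|^2/(4C)$, which is still in $\mathrm{SC}(K,\kappa)$. Its minimizer is $\alpha_C=(H+I/(2C))^{-1}H\alpha^*$, so $\|X\alpha_C-w^*\|\le1/(2C\lambda_-)$. Since $f_C(\alpha)-f_C^*\ge\frac12\|X(\alpha-\alpha_C)\|^2$, the lower bound carries over as $C\to\infty$.

## 7 Discussion

The difference between the two classes can be large. With $K=1024$ and $\kappa=2$, we have $\Phi<4$ under strong convexity and $\Phi=2047$ under quadratic growth. In the latter case, linearly dependent data make a good $B$ possible without helping any machine to find it.

The results have the following limits.

- The upper bounds assume the squared Euclidean regularizer and exact local solves, and they measure the dual objective. The accelerated methods need a bound on $\kappa$.
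- The lower bounds fix $R$ and let $n\to\infty$. For $O(n)$-bit messages, our proof needs $n$ at least exponential in $R$. We do not determine the complexity in moderate dimension.
- The hard QG instances use equality constraints. We do not prove the separation for the hinge loss.

## 8 Conclusions

Not knowing the best block-diagonal approximation costs a factor of order $\sqrt{\min\{K,\kappa\}}$ in communication rounds under strong convexity, and $\sqrt K$ under quadratic growth. In high dimension, no protocol with subquadratic communication avoids this cost. The diagonal blocks of the Hessian suffice to match it.

## Appendix A: Proofs

We use two standard facts. First, if $F-\frac12\|\cdot\|_A^2$ is convex and $x$ minimizes $F$, then
$$F(x')\ge F(x)+\tfrac12\|x'-x\|_A^2.\tag{6}$$
Second, the Donsker–Varadhan inequality states that $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^g$.

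### A.1 Proof of Lemma 2

Taking diagonal blocks in $H\preceq\kappa B$ gives $\tilde H\preceq\kappa B$, which proves part 1.

Part 2 with $K$ in place of $\omega$ follows from (2). In SC, restrict the convex function $f-\frac12\|\cdot\|_B^2$ to vectors supported on block $k$. Since $h(0)$ is finite, this shows that $h_k+\frac12\|X_k\cdot\|^2-\frac12\|\cdot\|_{B_k}^2$ is convex. Summing over $k$ and using $B\succeq H/\kappa$ gives part 2 with $\kappa$ in place of $\omega$. ∎

### A.2 Proof of Theorem 1

*Part 1.* At the iterate $\alpha$, the direction $\Delta\alpha$ minimizes
$$\psi(v)=\langle X\alpha,Xv\rangle+\tfrac12\|v\|_{\tilde H}^2+h(\alpha+v)-h(\alpha),$$
and
$$f(\alpha+v)-f(\alpha)=\psi(v)+\tfrac12\|Xv\|^2-\tfrac12\|v\|_{\tilde H}^2.$$
Put $\nu=-\psi(\Delta\alpha)$ and $F=f(\alpha)-f^*$. Lemma 2 and (6) give $\|X\Delta\alpha\|^2\le2\omega\nu$. The step $\eta=1/(2\omega)$ therefore decreases $f$ by at least $\eta\nu-\eta^2\omega\nu=\nu/(4\omega)$.

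Now test $\psi$ at $v=\lambda(\alpha^*-\alpha)$ and take the infimum over $\alpha^*\in\mathcal A$. This gives $-\nu\le-\lambda F+\lambda^2\kappa F$ for $\lambda\in[0,1]$. With $\lambda=1/(2\kappa)$ we get $\nu\ge F/(4\kappa)$, as required.

*Part 2.* Apply Lemma 2 and (6) to $\ell_w$ and $\ell_{w'}$, and add the results:
$$\tfrac1\omega\|X\alpha(w)-X\alpha(w')\|^2\le\langle w-w',\,X\alpha(w')-X\alpha(w)\rangle.$$
So $X\alpha(w)$ is uniquely defined and $\omega$-Lipschitz. Its negative is a subgradient of the finite convex function $w\mapsto-\min\ell_w$, which is consequently differentiable. Hence $\phi$ is $1$-strongly convex, and $\nabla\phi(w)=w-X\alpha(w)$ is $L$-Lipschitz.

Let $\bar w$ minimize $\phi$. The two bounds quoted in Section 2, followed by strong convexity, show that the output of step 2 satisfies
$$\|\nabla\phi(w)\|\le\frac{\sqrt8L}{(N_{\rm in}+1)^2}\|X\alpha^t-\bar w\|\le\tfrac13\big(\|X\alpha^t-w\|+\|\nabla\phi(w)\|\big).$$
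Therefore
$$\|X\alpha^{t+1}-w\|\le\tfrac12\|X\alpha^t-w\|.\tag{7}$$

Optimality in (3) means $\tilde H(y-\alpha^{t+1})-X^Tw\in\partial h(\alpha^{t+1})$. Thus, for every $\beta$,
$$f(\beta)\ge f(\alpha^{t+1})+\langle y-\alpha^{t+1},\beta-\alpha^{t+1}\rangle_{\tilde H}+\tfrac12\|X\beta-w\|^2-\tfrac12\|X\alpha^{t+1}-w\|^2.$$
Average this inequality at $\beta=\alpha^t$ and $\beta=\alpha^*\in\mathcal A$, with weights $1-\theta_t$ and $\theta_t$. By (7) and $1-\theta_t\ge\frac13$, the last two terms contribute a nonnegative amount. With $F_t=f(\alpha^t)-f^*$ and $\bar\beta=(1-\theta_t)\alpha^t+\theta_t\alpha^*$, we obtain
$$F_{t+1}\le(1-\theta_t)F_t+\tfrac12\|y-\bar\beta\|_{\tilde H}^2-\tfrac12\|\alpha^{t+1}-\bar\beta\|_{\tilde H}^2.$$

Here $y-\bar\beta=\theta_t(z^t-\alpha^*)$ and $\alpha^{t+1}-\bar\beta=\theta_t(z^{t+1}-\alpha^*)$. Also $(1-\theta_t)/\theta_t^2\le(t+2)^2/4$. It follows that
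$$\tfrac14(t+2)^2F_t+\tfrac12\|z^t-\alpha^*\|_{\tilde H}^2$$
is nonincreasing. Taking the infimum over $\alpha^*$ at $t=0$ and using Lemma 2 gives $F_t\le4(1+\kappa)F_0/(t+2)^2$. At $t=N_{\rm out}$ this is at most $F_0/4$. ∎

### A.3 Proof of Lemma 1

Below, $C$ denotes constants that depend only on $K$, $\kappa$ and the fixed schedule of the method.

Let $\beta_k(c)$ minimize $h_k(\cdot)+\frac12\|X_k\cdot-c\|^2$, and put $p_k(c)=X_k\beta_k(c)$. Then
$$X_k^T(c-p_k(c))\in\partial h_k(\beta_k(c)),\tag{8}$$
so monotonicity of $\partial h_k$ makes $p_k$ $1$-Lipschitz. By Lemma 2, some solution has $\|\alpha^*\|_{\tilde H}^2\le2\kappa$. Since $p_k(X_k\alpha_k^*-X\alpha^*)=X_k\alpha_k^*$, we get $\|p_k(0)\|\le C$.

In either method, every message and every argument $c$ arises from $0$ by a bounded number of applications of the $p_k$ and of linear combinations with fixed coefficients. Round each message to a $\gamma$-net of a sufficiently large ball, with $\gamma\le1$. By induction over the operations, all these vectors have norm at most $C$ and lie within $C\gamma$ of their unrounded values. A net point takes $O(n\log(C/\gamma))$ bits.

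Each output block of Algorithm 1 has the form $\beta_k(c)$. Applying (8) at both the rounded and the unrounded argument shows that its $h_k$-value changes by at most $C\gamma$. So does $\frac12\|X\alpha\|^2$. For interpolation, the same conclusion follows directly from $f-f^*=\frac12\|X\alpha-w^*\|^2$. Take $\gamma$ small enough. ∎

### A.4 Proof of Lemma 3

Let $Pv=\lambda v$ with $\lambda>0$ and $\|v\|=1$. Then $v\in\operatorname{range}X$ and $\lambda=\sum_k\|P_kv\|^2\le K$.

Applying (2) to $\kappa B-H$ gives $K\tilde H\preceq H+(K-1)\kappa B$. Whenever $X\beta=v$, we therefore have
$$1=\Big(\sum_k\langle P_kv,X_k\beta_k\rangle\Big)^2\le\lambda\|\beta\|_{\tilde H}^2\le\frac\lambda K\big(1+(K-1)\kappa\|\beta\|_B^2\big).$$
The solution set is a translate of $\ker X$, so quadratic growth gives $\inf\{\|\beta\|_B^2:X\beta=v\}\le1$. Hence $\lambda\ge\lambda_-$.

In SC we also have $B\preceq H$. Applying (2) to $H-B$ gives
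$$K\tilde H\succeq H+(K-1)B\succeq\Big(1+\frac{K-1}\kappa\Big)H.$$
Choose $\beta$ with $X_k\beta_k=P_kv$. Then $\|\beta\|_{\tilde H}^2=\lambda$ and $\|\beta\|_H^2=\lambda^2$, so $\lambda\le\lambda_+$. ∎

### A.5 Proof of Lemma 4

*One summand.* Fix a unit vector $u\in\mathbb R^K$. Let $\zeta_1,\dots,\zeta_K\in u^\perp$ be the unit vertices of a regular simplex, so that
$$\sum_k\zeta_k=0,\qquad\sum_k\zeta_k\zeta_k^T=\frac K{K-1}(I-uu^T).$$
Let $c_\pm=\lambda_\pm/K$, computed with $\kappa'$. For $c\in[c_-,c_+]$, put $x_k=\sqrt c\,u+\sqrt{1-c}\,\zeta_k$. Then
$$\sum_kx_kx_k^T=Kc\,uu^T+\frac{K(1-c)}{K-1}(I-uu^T).\tag{9}$$
The ratio of the first eigenvalue to the second is $(K-1)c/(1-c)$. It increases with $c$ and equals $1/\kappa'$ at $c_-$. In the SC case it equals $\kappa'$ at $c_+$.

For SC, give machine $k$ the single column $x_k$. The matrix $X$ is square, and $H$ has condition number at most $\kappa'$. Thus $B=\lambda_{\min}(H)I$ proves admissibility.

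For QG, also give machine $k$ an orthonormal basis of $Z_k=\{u,\zeta_k\}^\perp$, scaled by $\sqrt\gamma$. This adds $\gamma\frac{K(K-2)}{K-1}(I-uu^T)$ to (9). The second eigenvalue in (9) is less than $\kappa Kc$, and $K\ge3$, so some $\gamma>0$ raises it to exactly $\kappa Kc$. Then $KcI\preceq XX^T\preceq\kappa KcI$, and $B=KcI$ proves admissibility.

*The direct sum.* Let
$$\tau(c)=T_{R+1}\Big(\frac{c_++c_--2c}{c_+-c_-}\Big),$$
and let $c_-=c_0<\dots<c_{R+1}=c_+$ be the points where $\tau(c_i)=(-1)^i$. Take the direct sum of the corresponding summands in $\mathbb R^K\otimes\mathbb R^{R+2}$. It is admissible and spans the space.

Let $l_i$ be the Lagrange basis polynomials for these points. The sign of $l_i(0)$ is $(-1)^i$, so $\sum_i|l_i(0)|=\tau(0)=1/\rho_R'$. Define the unit vector $a$ by $a_i=(\rho_R'|l_i(0)|)^{1/2}$, and put $\Gamma=\operatorname{diag}(c_i)$ and $w^\circ=u\otimes a$. Every polynomial $p$ of degree at most $R+1$ with $p(0)=1$ satisfies
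$$\rho_R'=\rho_R'\sum_il_i(0)p(c_i)\le\sum_ia_i^2|p(c_i)|\le\|p(\Gamma)a\|.\tag{10}$$

*The reachable vectors.* In one summand, write $\sigma=\sqrt{c(1-c)}$. For $\zeta\in u^\perp$,
$$P_k^\circ u=cu+\sigma\zeta_k,\qquad P_k^\circ(\sigma\zeta)=(1-c)\langle\zeta_k,\zeta\rangle(cu+\sigma\zeta_k)+\sigma\zeta'.$$
Here $\zeta'=0$ for SC, and $\zeta'$ is the projection of $\zeta$ onto $Z_k$ for QG. In both cases $\zeta'$ does not depend on $c$.

Let $\mathcal K_t=\{p(\Gamma)a:\deg p<t\}$, with $\mathcal K_0=\{0\}$. These formulas and induction in (4) give
$$W_t\subseteq u\otimes\Gamma\mathcal K_t+u^\perp\otimes\sqrt{\Gamma(I-\Gamma)}\,\mathcal K_t.$$
For $v\in W_{R+1}$, the $u$-component of $w^\circ-v$ is therefore $p(\Gamma)a$ with $\deg p\le R+1$ and $p(0)=1$. Now apply (10). ∎

### A.6 Proof of Lemma 5

Let $v_j$ be the volume of the unit ball in $\mathbb R^j$. For every bounded Borel set $A\subseteq\mathbb R^N$, the Busemann–Straus–Grinberg inequality ([22]; see also [23, Theorem 1.2]) states that
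$$\mathbb E_E\big[\operatorname{vol}_p(A\cap E)^N\big]\le\frac{v_p^N}{v_N^p}\operatorname{vol}_N(A)^p.$$

For each value $j$ of positive probability, let $g_j$ be the density of $q$ given $M=j$, relative to the uniform probability measure on the sphere. Choose a Borel version bounded by $1/\Pr(M=j)$. Let $G_j(E)$ be the average of $g_j^{p/N}$ over the unit sphere of $E$.

The set $A=\{r\theta:\|\theta\|=1,\ 0\le r\le g_j(\theta)^{1/N}\}$ has volume $v_N$, and its section by $E$ has volume $v_pG_j(E)$. Hence $\mathbb E\,G_j(E)^N\le1$. By Jensen's inequality,
$$\mathbb E\log G_M(E)\le\frac1N\log\mathbb E\sum_jG_j(E)^N\le\frac sN.$$
Apply Donsker–Varadhan conditionally on $(E,M)$, with the uniform measure on the sphere of $E$ as reference:
$$\frac pN\,\mathsf I(q;M)=\mathbb E\log g_M(q)^{p/N}\le\mathsf I(q;M\mid E)+\mathbb E\log G_M(E).$$
The last two displays prove the lemma. ∎

### A.7 Proof of Lemma 6

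All estimates depend on the protocol only through $R$ and $b$, so we may fix the shared randomness. Assume that $n$ is large.

Append one round in which machine $k$ rounds the coordinates of $X_k\hat\alpha_k$ to multiples of $1/n$ and broadcasts them modulo $8$. Let $\tilde w$ be their sum, reduced into $[-4,4)^n$. If $\|X\hat\alpha-w^*\|\le1$, the coordinates of $X\hat\alpha$ lie in $[-2,2]$, and so
$$\|\tilde w-X\hat\alpha\|\le K/\sqrt n.\tag{11}$$
The extended transcript has $s=o(n^2)$ bits.

Let $\Pi_t$ be the transcript of the first $t$ rounds. For a subspace $V\subseteq\mathbb R^d$, let $Q_V$ be the restriction of $Q$ to $V$. We will bound
$$J_t:=\mathsf I(Q;\Pi_t\mid Q_{W_t}),\qquad J_0=0.$$
We use two observations.

- **(a)** Given $Q$ and any prefix of the messages, $S_1,\dots,S_K$ are independent. Indeed, they are independent given $Q$, and fixing the prefix imposes a separate condition on each.
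- **(b)** For any $M$, enlarging $V$ cannot increase $\mathsf I(Q;M\mid Q_V)$. This follows from the chain rule, because $Q_V$ is a function of $Q$.

*Step 1: separating the machines.* Let $M_k$ be the message of machine $k$ in round $t+1$, and put
$$V_k=W_t+P_k^\circ(W_t+\mathbb Rw^\circ).$$
This subspace is $P_k^\circ$-invariant, contains $P_k^\circ w^\circ$, and lies between $W_t$ and $W_{t+1}$. By (a), the $M_k$ are independent given $(Q,\Pi_t)$. Subadditivity of entropy and then (b) give
$$J_{t+1}\le\mathsf I(Q;\Pi_t\mid Q_{W_{t+1}})+\sum_k\mathsf I(Q;M_k\mid\Pi_t,Q_{W_{t+1}})\le\sum_k\mathsf I(Q;\Pi_t,M_k\mid Q_{V_k}).\tag{12}$$
Fix $k$, and write $V=V_k$ and $M=(\Pi_t,M_k)$.

*Step 2: what machine $k$ has learned.* We claim that
$$\mathsf I(Q;M\mid S_k,Q_V)=\mathsf I(Q;\Pi_t\mid S_k,Q_V)\le\mathsf I(Q;\Pi_t\mid Q_V)\le J_t.\tag{13}$$
The equality holds because $(S_k,Q_V)$ determines the input of machine $k$. The last inequality is (b).

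For the middle inequality, expand both sides by the chain rule over single messages $Y$, each with its preceding messages $\pi$. A message of machine $k$ contributes zero on the left. For any other message, (a) gives $\mathsf H(Y\mid\pi,S_k,Q)=\mathsf H(Y\mid\pi,Q)$, while $\mathsf H(Y\mid\pi,S_k,Q_V)\le\mathsf H(Y\mid\pi,Q_V)$. So each term on the left is at most its counterpart on the right.

*Step 3: what it can reveal.* Since $V$ is $P_k^\circ$-invariant, $V^\perp$ has an orthonormal basis $e_1,e_2,\dots$ of eigenvectors of $P_k^\circ$. Put $U_i=V+\operatorname{span}\{e_j:j<i\}$ and $q_i=Qe_i$.

Condition on $Q_{U_i}$, and let $F=(QU_i)^\perp$. The space $F$ is the orthogonal sum of $S_k\cap F$ and $S_k^\perp\cap F$, and both have dimension at least $m$. Let $E$ be the one containing $q_i$; which one this is depends only on the eigenvalue of $e_i$. Given $Q_{U_i}$, the subspaces $E$ and $S_k$ determine each other.

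The conditional law of $(E,q_i)$ is invariant under the orthogonal group of $F$, so it is the law in Lemma 5. Therefore
$$\mathsf I(q_i;M\mid Q_{U_i})\le\frac nm\,\mathsf I(q_i;M\mid S_k,Q_{U_i})+\frac sm.$$
Sum over $i$ by the chain rule, and use (13) and (12):
$$J_{t+1}\le\frac Km\,(nJ_t+ds).$$
Since $K,d,R$ are fixed and $n/m$ is bounded, $J_{R+1}=O(s/n)=o(n)$.

*Step 4: the error.* Let $W=W_{R+1}$ and $r=\operatorname{dist}(w^\circ,W)\le1$. We may assume $r>0$. Put $F=(QW)^\perp$ and $N=\dim F\ge n-d$. The projection of $w^*$ onto $F$ is $rq$, where $q$ is a uniform unit vector in $F$ given $Q_W$.

Choose a unit vector $e\in F$, as a function of $(\Pi_{R+1},Q_W)$, whose span contains the projection of $\tilde w$ onto $F$. Then
$$\|\tilde w-w^*\|^2\ge r^2(1-\langle e,q\rangle^2).$$
For a fixed unit vector $e$ and a uniform $q$, the even moments of $\sqrt N\langle e,q\rangle$ are at most those of a standard Gaussian. Thus $\mathbb E\exp(N\langle e,q\rangle^2/4)\le\sqrt2$. Applying Donsker–Varadhan conditionally on $(\Pi_{R+1},Q_W)$ gives
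$$\mathbb E\langle e,q\rangle^2\le\frac4N\big(J_{R+1}+\log\sqrt2\big)=o(1).$$
By Markov's inequality, $\|\tilde w-w^*\|\ge r-o(1)$ with probability $1-o(1)$. Either (11) holds or $\|X\hat\alpha-w^*\|>1\ge r$, and the lemma follows. ∎

### A.8 Proof of Theorem 2

*Upper bound.* The BDA direction satisfies $X_k\Delta\alpha_k=P_k(w^*-X\alpha^t)$. Starting at $0$, we get
$$w^*-X\alpha^{R+1}=\prod_{t=0}^R(I-\eta_tP)\,w^*.$$
Let the $1/\eta_t$ be the roots of the Chebyshev polynomial of degree $R+1$ on $[\lambda_-,\lambda_+]$. Since $w^*\in\operatorname{range}P$, Lemma 3 bounds the norm of this vector by $\rho_R$. Only $X\alpha^1,\dots,X\alpha^R$ are communicated, so $R$ rounds suffice. By Lemma 1, rounding adds $o(1)$ to the error when $b/n\to\infty$.

*Lower bound.* Use the instance of Lemma 4 in (5). In coordinates on $(\operatorname{range}Q)^\perp$, generate the $D_k$ as the spans of $K$ groups of $m$ columns of an $(n-d)\times Km$ standard Gaussian matrix $G$. For $K\delta<1$, its singular values lie between $\sqrt{n-d}-2\sqrt{Km}$ and $\sqrt{n-d}+2\sqrt{Km}$ with probability at least $1-2e^{-Km/2}$ [25, Theorem II.13].

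Choose $\delta$ so small that $G^TG$ has condition number at most $\kappa$ on this event. Then $(D_k)$ is admissible for SC, and hence for QG. By the direct-sum property, problem (5) belongs to the class with probability $1-o(1)$.

Lemma 6 now shows that, with probability $1-o(1)$, the problem is in the class and $f(\hat\alpha)-f^*\ge\frac12(\rho_R')^2-o(1)$. By averaging, some fixed problem in the class has expected error at least $\frac12(\rho_R')^2-o(1)$. Let $n\to\infty$ and then $\kappa'\uparrow\kappa$. This part used only $b=o(n^2)$. ∎

### A.9 Proof of Theorem 3

For the upper bound, run $\lceil\log_4(2/\epsilon)\rceil$ epochs and apply Lemma 1 with $\eta=\epsilon/4$.

For the lower bound, apply the lower bound of Theorem 2. For QG with $K=2$, apply it to the subclass SC. In every case $\Phi\ge\max\{2,\kappa\omega/4\}$. For $\Phi\ge2$,
$$\rho_R\ge\Big(\frac{\sqrt\Phi-1}{\sqrt\Phi+1}\Big)^{R+1}\ge e^{-3(R+1)/\sqrt\Phi}.$$
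Error at most $\epsilon/2$ forces $\rho_R^2\le\epsilon$, so $R+1\ge\frac16\sqrt\Phi\log(1/\epsilon)$. The right side exceeds $2$ when $\epsilon\le10^{-4}$. Hence $R\ge\frac1{24}\sqrt{\kappa\omega}\log(1/\epsilon)$. ∎
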